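# Strong invariance principles with optimal exponent for sums of weakly dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doukhan and Neumann [Stochastic Process. Appl. 117 (2007) 878–903] derived Bernstein and Rosenthal type inequalities from bounds on the covariance of two products of observations. We show that such bounds suffice to couple the whole path of partial sums with a Brownian motion. Suppose that the covariances decay like $\exp(-cr^{1/\mu})$ in the gap $r$, that constants and moments of order $k$ grow at most like a power of $k!$, and that variances of block sums grow linearly. Then the coupling error is almost surely $O(n^{\mu/(2\mu+2)+\varepsilon})$. A nonstationary sequence of pairwise independent signs shows that the exponent is optimal for every $\mu>0$. For exponential decay it equals $1/4$. Under the same growth of constants and moments, and with a positive asymptotic variance, we also find the critical decay for the upper half of the law of the iterated logarithm. It is $r^{-\frac12\log\log r}$. When $\frac12$ is replaced by a smaller positive number, we compute the largest possible value of the limit superior and show that a stationary sequence attains it.

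*MSC:* 60F17; 60F15; 60G10

*Keywords:* Coupling; Law of the iterated logarithm; Method of moments; Strong approximation; Weak dependence

## 1. Introduction

Some dependent sequences are accessible only through their mixed moments. One knows that the expectation of a product nearly factorizes when its factors fall into two groups that are far apart. Doukhan and Louhichi [12] introduced coefficients that measure this property, and related hypotheses are used for group actions [5] and point processes [6]. By estimating cumulants, Doukhan and Neumann [13] obtained from such bounds a Bernstein and a Rosenthal type inequality, a central limit theorem, and the upper half of the law of the iterated logarithm (LIL).

Cumulant estimates describe one sum at a time. A much stronger statement is a coupling of the entire path of partial sums with a Brownian motion, as in the theorem of Komlós, Major and Tusnády [18]. Under dependence, most proofs of such results rest on conditioning, through martingales or mixing [21], independent innovations [4], or regeneration [19]. See [7,25] for recent work on random fields and stationary processes. Other proofs start from bounded test functions. Gouëzel [16] reaches the error $n^{1/4+\varepsilon}$ from a factorization of characteristic functions, and Bulinski and Shashkin [9] reach $n^{1/2-\delta}$ from covariances of Lipschitz functions.

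A hypothesis on products gives direct access neither to conditional laws nor to bounded functions, and the moments need not even determine the law. The functional LIL is known for multiplicative systems, where product moments vanish exactly [3]. We know of no strong approximation based only on the decay of covariances of products.

We prove one under the hypotheses of the Bernstein inequality of [13] and a linear lower bound on variances. We also show that its exponent cannot be improved in this class, which includes nonstationary sequences. For exponential decay, the exponent $1/4$ is thus a real limit of the hypothesis. By contrast, the same proof gives the error $n^\varepsilon$ when covariances of Lipschitz functions decay faster than every power, all moments are bounded and the variance condition holds. Finally, we determine how slowly covariances of products may decay before the bounded LIL of [13] fails.

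The coupling is built by adding to the block sums a noise whose partial sums are small and whose characteristic function has small support. After this smoothing, the probability of an arbitrary event can be approximated by a polynomial of bounded degree in each block sum. We then replace the blocks by independent random vectors, at a small cost in total variation. Several ingredients have predecessors. Smoothing followed by Taylor expansion is used in the theory of limited independence [10]. Noise on Haar coefficients is used in differential privacy [24]. Our factorization step is an operator version of Heinrich's method for $m$-dependent sums [17]. Extremal solutions of the moment problem were applied to limited independence in [2].

The main results are stated in the next section. Section 3 relates our conditions to weak dependence, and Section 4 gives applications. Section 5 describes the extremal examples. All proofs are in Section 6.

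## 2. A strong invariance principle and a law of the iterated logarithm

Throughout, $(X_t)_{t\ge1}$ are centred real random variables with $\sup_t\mathbb E|X_t|^k<\infty$ for every $k$. Stationarity is not assumed. Put $S_n=X_1+\dots+X_n$, $\sigma_n^2=\operatorname{var}S_n$, and
$$C_k(r)=\sup\big|\operatorname{cov}(X_{t_1}\cdots X_{t_u},\,X_{t_{u+1}}\cdots X_{t_k})\big|,$$
where the supremum is over $1\le u<k$ and $t_1\le\dots\le t_k$ with $t_{u+1}-t_u\ge r$.

After a change of the constant $M\ge1$, the hypotheses of [13, Theorem 1] read
$$C_k(r)\le M^k(k!)^\nu\rho(r),\qquad \mathbb E|X_t|^k\le M^k(k!)^\nu, \tag{1}$$
$$\sum_{s\ge0}(s+1)^k\rho(s)\le L_1L_2^k(k!)^\mu, \tag{2}$$
for all $k,r,t$, where $\mu,\nu\ge0$ and $\rho$ is nonincreasing. For $\mu>0$, the typical case of (2) is $\rho(r)=\exp(-cr^{1/\mu})$. We need only the following consequence of (1) and (2); see Proposition 6.

**(P$_\mu$)** For all $b>\mu$ and $D>0$, and all sufficiently large $r$, we have $C_k(r)\le r^{-Dk}$ for $2\le k\le r^{1/b}$.

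We also use a nondegeneracy condition.

**(V)** There are $v>0$ and $m_0$ such that $\operatorname{var}(S_{s+m}-S_s)\ge vm$ for all $s\ge0$ and $m\ge m_0$.

**Theorem 1.** *Let $\mu\ge0$ and $\beta=\mu/(2\mu+2)$. Assume (V), and assume (1) and (2) or, more generally, (P$_\mu$). For every $\varepsilon>0$, the sequence can be defined on a probability space carrying a standard Brownian motion $W$ such that*
$$S_n-W(\sigma_n^2)=O(n^{\beta+\varepsilon})\quad\text{a.s.}$$

**Theorem 2.** *For every $\mu>0$ there is a sequence of pairwise independent symmetric signs with*
$$C_k(r)\le\exp\big(-(r/4)^{1/\mu}\big)\quad\text{for all }k,r,$$
*such that every coupling with a standard Brownian motion $W$ satisfies*
$$\limsup_{n\to\infty}\frac{\sqrt{\log n}}{n^{\beta}}\,|S_n-W(n)|>0\quad\text{a.s.}$$
*This sequence satisfies (1), (2) and (V), with $M=1$, $\nu=0$ and $\sigma_n^2=n$.*

**Remark 3.** (i) The optimal exponent does not depend on $\nu$.

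(ii) The cumulant estimate of [13] and the standard cumulant lemma [11] bound the Kolmogorov distance of $S_n/\sigma_n$ from the normal law by $O(n^{-1/(4\mu+4\nu+6)})$. For bounded variables and exponential decay, this resolves a single sum on the scale $n^{2/5}$. Theorem 1 resolves the whole path on the scale $n^{1/4+\varepsilon}$.

(iii) The value of $\beta$ has a simple explanation. To compare $j$ blocks we need polynomials of degree of order $j$, and these decouple across gaps of length about $j^\mu$. Blocks of that length cover $n\approx j^{\mu+1}$ observations, and each fluctuates by $j^{\mu/2}\approx n^\beta$.

(iv) The example in Theorem 2 is second-order stationary but not strictly stationary. Theorem 1 applies to strictly stationary sequences, but we do not determine the best exponent for that subclass.

We turn to slower decay. Put $\Lambda(\gamma)=1$ for $\gamma\ge\frac12$. For $0<\gamma<\frac12$ put
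$$\Lambda(\gamma)=\sqrt{\gamma(1+\cosh u)},\qquad\text{where }u>0\text{ solves }1+u+e^{-u}=1/\gamma .$$
The function $\Lambda$ is continuous. Since $\sinh u>u$, we have $\Lambda(\gamma)>1$ for $\gamma<\frac12$.

**Theorem 4.** *(a) Assume (1), $\sigma_n^2/n\to\sigma^2>0$, and*
$$\liminf_{r\to\infty}\frac{\log(1/\rho(r))}{\log r\,\log\log r}\ge\gamma>0. \tag{3}$$
*Then*
$$\limsup_{n\to\infty}\frac{|S_n|}{\sigma\sqrt{2n\log\log n}}\le\Lambda(\gamma)\quad\text{a.s.} \tag{4}$$
*(b) For every $\gamma\in(0,\frac12)$ there is a strictly stationary ergodic sequence satisfying these assumptions, with $\nu=\frac12$ and $\sigma=1$, for which equality holds in (4).*

The bounded LIL of [13, Section 4.1] therefore extends from (2) to the decay $r^{-\gamma\log\log r}$ exactly when $\gamma\ge\frac12$. The central limit theorem needs less, since the method of moments applies when $\rho$ decays faster than every power. No fixed power is enough. The next statement is related to the counterexample of Bradley and Pruss [8].

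**Proposition 5.** *For every $q>0$ there is a strictly stationary ergodic sequence satisfying (1) with $\nu=\frac12$ and $\rho(r)=O(r^{-q})$, such that $\sigma_n^2=n$ and $S_n/\sqrt n$ is not asymptotically normal.*

## 3. Weak dependence

Condition (P$_\mu$) also allows the rate of decay to deteriorate with the order $k$.

**Proposition 6.** *Conditions (1) and (2) imply (P$_\mu$). So does the bound*
$$C_k(r)\le\exp\big(Bk^p-r^\tau/(Bk^s)\big),\qquad B,\tau>0,\ p\ge1,\ s\ge0,$$
*with $\mu=(p+s)/\tau$.*

In time series models, (1) is usually deduced from a bound for Lipschitz functions.

**Definition 7** ([12,14]). The sequence is *$\lambda$-weakly dependent*, with coefficients $\lambda_r\downarrow0$, if
$$|\operatorname{cov}(g(X_{s_1},\dots,X_{s_u}),\,h(X_{t_1},\dots,X_{t_v}))|\le(u\operatorname{Lip}g+v\operatorname{Lip}h+uv\operatorname{Lip}g\operatorname{Lip}h)\lambda_r$$
whenever $|g|,|h|\le1$ and $\min_i t_i-\max_i s_i\ge r$. Lipschitz constants refer to the $\ell^1$ norm.

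**Theorem 8.** *Assume that all moments are uniformly bounded, that (V) holds, and that the sequence is $\lambda$-weakly dependent with $\lambda_r=O(r^{-D})$ for every $D$. Then for every $\varepsilon>0$ there is a coupling with $S_n-W(\sigma_n^2)=O(n^\varepsilon)$ a.s.*

**Remark 9.** The $\theta$-, $\eta$- and $\kappa$-dependence conditions of [13] all imply $\lambda$-dependence, so Theorem 8 does not require causality. Together, Theorems 1, 2 and 8 measure what is lost when only covariances of products are retained: the exponent rises from $0$ to $\mu/(2\mu+2)$.

## 4. Applications

Let $(X_t)$ be stationary with $\sigma^2=\sum_{t\in\mathbb Z}\mathbb EX_0X_t>0$. Assume the dependence condition of Theorem 1, or that of Theorem 8, in which case put $\beta=0$. Then $\sigma_n^2=n\sigma^2+O(1)$ and (V) holds. After rescaling the Brownian motion,
$$S_n=\sigma W(n)+O(n^{\beta+\varepsilon})\quad\text{a.s.} \tag{5}$$

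### 4.1. Fluctuations of partial sums

Since $\beta<\frac12$, the usual consequences of a strong invariance principle follow from (5); see [21, Chapter 1]. Strassen's functional LIL holds, so the bounded LIL of [13] is an equality. Chung's law holds:
$$\liminf_{n\to\infty}\sqrt{\frac{\log\log n}{n}}\ \max_{t\le n}|S_t|=\frac{\pi\sigma}{\sqrt8}\quad\text{a.s.}$$
For positive nondecreasing $\varphi$, the probability that $S_n>\sigma\sqrt n\,\varphi(n)$ infinitely often is $0$ or $1$ according as $\sum_n n^{-1}\varphi(n)e^{-\varphi(n)^2/2}$ converges or diverges.

### 4.2. Kernel estimation of a trend

Suppose that we observe $m(t/n)+X_t$ for $t\le n$. Let $\widehat m(x)$ be the weighted sum of the observations with weights $w_t(x)=(nh)^{-1}K((t/n-x)/h)$, where $K$ has bounded variation. Summation by parts and (5) give
$$\sup_x\Big|\widehat m(x)-\mathbb E\widehat m(x)-\sigma\sum_{t\le n}w_t(x)\big(W(t)-W(t-1)\big)\Big|=O\Big(\frac{n^{\beta+\varepsilon}}{nh}\Big)\quad\text{a.s.}$$
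If $nh\ge n^{2\beta+3\varepsilon}$, this is $o((nh\log n)^{-1/2})$, which is the precision needed to transfer simultaneous confidence bands from Gaussian errors.

## 5. Examples

### 5.1. Signs with a biased phase

Fix $\mu>0$. For $m=2^s$ put
$$\ell=\lceil m^\mu\rceil,\qquad \omega=\sqrt{2\log(2m)/\ell},\qquad \chi=(\cos\omega)^\ell .$$
We use all $s\ge s_0$, where $s_0\ge2$ is so large that always $\omega\le1/e$. Then $0<\chi\le1/(2m)$.

Divide $m\ell$ signs into $m$ consecutive blocks of length $\ell$, with sums $y_1,\dots,y_m$. Give them the density
$$1+\tfrac12\operatorname{Re}\prod_{j=1}^m\big(e^{\mathrm i\omega y_j}-\chi\big) \tag{6}$$
with respect to the uniform law. This is a probability density, because each factor has mean zero and $(1+\chi)^m<2$. Call the resulting vector the $s$-th *segment*. The sequence in Theorem 2 is the concatenation of independent segments, $s=s_0,s_0+1,\dots$.

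### 5.2. White noise with altered coefficients

For $j\ge j_*$, with $j_*\ge10$ large, let $q_j$ and $\kappa_j\le1+\log j$ be nondecreasing positive integers. Let $\pi_j$ be a law on $[-c\sqrt{q_j},c\sqrt{q_j}]$ that has the standard Gaussian moments up to order $2q_j$. Put $N_j=j^j$ and $m_j=(\kappa_j+1)N_j$. Let $h_j\in\ell^2(\mathbb Z)$ be the unit vector obtained by normalizing
$$\mathbf 1_{[0,N_j)}-\kappa_j^{-1}\mathbf 1_{[N_j,m_j)} .$$
Its coordinates sum to zero.

At level $j$, mark each integer independently with probability $1/m_j$. Retain a mark if no other mark of that level lies at distance less than $m_j$. The translates $h_j(\cdot-s)$ by retained marks form a family $\mathcal H_j$ with disjoint supports. Attach to each $h\in\mathcal H_j$ an independent variable $Z_h$ with law $\pi_j$. For $x\in\mathbb R^{\mathbb Z}$ define
$$\Pi_jx=\sum_{h\in\mathcal H_j}\langle h,x\rangle h,\qquad T_jx=x-\Pi_jx+\sum_{h\in\mathcal H_j}Z_hh .$$
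Take the levels independent, and let $G$ be an independent standard Gaussian white noise. Put
$$X^{[j]}=T_{j_*}\cdots T_jG,\qquad X=\lim_{j\to\infty}X^{[j]} .$$
The limit exists by Lemma 15. It is a shift-equivariant function of an i.i.d. sequence, hence strictly stationary and ergodic. Suitable parameters give Theorem 4(b) and Proposition 5.

## 6. Proofs

The letter $c$ denotes positive constants that may change from line to line, and $\Gamma$ denotes a cumulant.

**Lemma 10.** *Let $I$ be an interval of $N$ integers, $k\ge2$, and $b_k=1\vee\sup_t\|X_t\|_k$. Then*
$$\sum_{t\in I^k}|\Gamma(X_{t_1},\dots,X_{t_k})|\le N(k^4b_k)^k\sum_{r=0}^{N-1}(r+1)^{k-2}\max_{2\le l\le k}C_l(r).$$

This is a crude version of [13, Lemma 14]. A proof is given in Section 6.3.

### 6.1. Proofs of Theorems 1 and 8

We use three published results.

**(A)** Bernstein's inequality [20, Chapter 3]. If $f$ is bounded and continuous on $\mathbb R^J$ and its Fourier transform is supported in $\prod_j[-\theta_j,\theta_j]$, then $f$ is smooth and $\|\partial_jf\|_\infty\le\theta_j\|f\|_\infty$.

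**(B)** Goldstein's theorem [15]. If the total variation distance between the laws of the real sequences $(Z_j)_{j\ge i}$ and $(Z_j^*)_{j\ge i}$ tends to zero as $i\to\infty$, then there is a coupling in which almost surely $Z_j=Z_j^*$ for all large $j$.

**(C)** Sakhanenko's approximation, in the form given in [22]. Let $\eta_j$ be independent and centred, and suppose that $\sum_j\mathbb E|\eta_j|^p/x_j^p<\infty$ for some $p>2$ and some $x_j\uparrow\infty$. Then there is a coupling with $\sum_{i\le j}\eta_i-W(\sum_{i\le j}\operatorname{var}\eta_i)=o(x_j)$ a.s.

Under either theorem, $C_k(r)$ decays faster than every power of $r$ for each fixed $k$. For Theorem 1 this is part of (P$_\mu$). For Theorem 8, truncate the variables at $\pm r$. This changes each covariance by $O(r^{-D})$ for every $D$, and the truncated covariance is $O(r^k\lambda_r)$. The sum in Lemma 10 is therefore $O(N)$, and the moment–cumulant formula gives
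$$\|S_{s+N}-S_s\|_p\le c_p\sqrt N\qquad(p<\infty). \tag{7}$$

Fix $\varepsilon\in(0,1)$ and an even integer $d\ge2/\varepsilon$; thus $d\ge4$. Fix $a>\mu$ for Theorem 1, or any $a>0$ for Theorem 8. Put
$$\ell_j=\lceil j^a\rceil,\qquad n_j=\ell_1+\dots+\ell_j,\qquad Y_j=S_{n_j}-S_{n_{j-1}},\qquad\theta_j=j^{-a/2-\varepsilon}.$$
By (7), $\|\theta_jY_j\|_p\le c_pj^{-\varepsilon}$. Hence $w_j=(\theta_jY_j)^d\ge0$ satisfies $\|w_j\|_p\le c_pj^{-2}$.

For a given $J$, let $\mathcal B$ be the Banach space of the functions in (A), with the supremum norm. All operators below act on $\mathcal B$ and commute. We have $\|\partial_j\|\le\theta_j$. The random translation $\tau_j=\exp(Y_j\partial_j)$ is an isometry. For a random vector $V$, the operator $\mathcal E_Vf(x)=\mathbb Ef(x+V)$ is a contraction. Define
$$U_j=\sum_{k<d}\frac{(Y_j\partial_j)^k}{k!}\quad\text{for Theorem 1},\qquad U_j=\tau_j\quad\text{for Theorem 8}.$$
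Write $U_I=\prod_{j\in I}U_j$, $\tau_I=\prod_{j\in I}\tau_j$ and $\Phi_I=\mathbb EU_I$. Taylor's formula gives $\|U_j-\tau_j\|\le w_j$, so
$$\|U_I-\tau_I\|\le\prod_{j\in I}(1+w_j)-1. \tag{8}$$
In the next three lemmas, $j_0$ is sufficiently large and all indices lie in $[j_0,J]$. Constants depend neither on $j_0$ nor on $J$.

**Lemma 11.** *(a) If $I\subset[j_0,i-1]$ and $I'\subset[i+1,i+d]$, then $\|\Phi_{I\cup I'}-\Phi_I\Phi_{I'}\|\le ci^{-2}$.*

*(b) For every $I\subset[j_0,J]$ we have $\mathbb E\|U_I\|^2\le c$ and $\|\Phi_I-\mathbb E\tau_I\|\le c/j_0$.*

**Proof.** Assume first (P$_\mu$). Let $p_j(y)=1+\sum_{k=1}^{4d}c_{jk}y^k$, where the coefficients are scalars or commuting operators of norm at most $6$. We claim that, for $I,I'$ as in (a),
$$\Big\|\mathbb E\prod_{I\cup I'}p_j(Y_j)-\mathbb E\prod_Ip_j(Y_j)\ \mathbb E\prod_{I'}p_j(Y_j)\Big\|\le i^{-2}. \tag{9}$$
Expand in monomials of the $Y_j$. There are at most $(i+d)^k$ monomials of degree $k$, each with a coefficient of norm at most $6^k$. Only the degrees $2\le k\le4d(i+d)$ contribute. For $b\in(\mu,a)$ and large $i$, these satisfy $k\le\ell_i^{1/b}$. By (P$_\mu$) with $D>1+3/a$, the covariance belonging to such a monomial is at most
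$$\ell_{i+d}^{\,k}\,C_k(\ell_i)\le i^{-3k}.$$
The left side of (9) is thus at most $\sum_{k\ge2}(6(i+d)i^{-3})^k\le i^{-2}$. Part (a) is a special case.

For (b), let $Q_0$ and $Q_1$ be the products of the $1+w_j$ over the even and the odd $j\in[j_0,J]$. Apply (9) repeatedly with $p_j(Y_j)=(1+w_j)^4$, $I'=\{j\}$ and $i=j-1$. All expectations involved are at least $1$, and $\mathbb E(1+w_j)^4\le1+cj^{-2}$. We obtain
$$\max(\mathbb EQ_0^4,\mathbb EQ_1^4)\le\prod_{j\ge j_0}(1+cj^{-2})\le1+c/j_0 .$$
By the Cauchy–Schwarz inequality, $\mathbb E(Q_0Q_1)^2\le1+c/j_0$. Now (b) follows from (8).

In the setting of Theorem 8, (b) is trivial. For (a), let $\bar Y_j$ be $Y_j$ truncated at $\pm1/\theta_j$. For $j\in I'$, replace $\tau_j$ by $\sum_{k<d}(\bar Y_j\partial_j)^k/k!$. This operator has norm at most $e$ and differs from $\tau_j$ by at most $4w_j$, so the replacement costs $O(i^{-2})$.

Evaluate the remaining difference at $f$ and $x$, with $\|f\|_\infty\le1$. It is a combination, with coefficients at most $1$, of at most $d^d$ covariances between
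$$\Big(\prod_{j\in I'}(\partial_j/\theta_j)^{\alpha_j}\Big)\tau_If(x)\qquad\text{and}\qquad\prod_{j\in I'}(\theta_j\bar Y_j)^{\alpha_j}.$$
By (A), both are bounded by $1$ and are $d$-Lipschitz functions of at most $n_{i+d}$ observations. The gap between them is at least $\ell_i$. Each covariance is therefore $O(n_{i+d}^2\lambda_{\ell_i})=O(i^{-2})$. □

Put $B_j=[j-d,j-1]$. Since $\|\Phi_{B_j}-1\|\le cj^{-\varepsilon}$, this operator has a uniformly bounded inverse. Define
$$R_j=\Phi_{B_j\cup\{j\}}\Phi_{B_j}^{-1}.$$

**Lemma 12.** *For $j\ge j_0+d$ we have $\|\Phi_{[j_0,j]}-\Phi_{[j_0,j-1]}R_j\|\le cj^{-2}$.*

**Proof.** Let $I=[j_0,j-d-1]$. For $T\subset B_j$ put
$$F(T)=\Phi_{I\cup T\cup\{j\}}\Phi_T-\Phi_{I\cup T}\Phi_{T\cup\{j\}} .$$
If $T\ne B_j$, choose $i\in B_j\setminus T$, and let $T^-$ and $T^+$ be the parts of $T$ to the left and right of $i$. By Lemma 11, both products in $F(T)$ equal
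$$\Phi_{I\cup T^-}\Phi_{T^+\cup\{j\}}\Phi_{T^-}\Phi_{T^+}+O(j^{-2}).$$
Hence $F(T)=O(j^{-2})$ for every proper subset $T$.

Let $(U_i')$ be an independent copy of $(U_i)$. Then
$$\sum_{T\subset B_j}(-1)^{|B_j\setminus T|}F(T)=\mathbb E\Big[U_I(U_j-U_j')\prod_{i\in B_j}(U_iU_i'-1)\Big].$$
The operator norm of each factor other than $U_I$ is $O(j^{-\varepsilon})$ in every $L^p$. By Hölder's inequality and Lemma 11(b), the right side is $O(j^{-2})$. It follows that $F(B_j)=O(j^{-2})$. Multiply by $\Phi_{B_j}^{-1}$. □

The operator $R_j$ need not be a convolution with a probability law. It nearly becomes one after adding a Gaussian vector whose coordinates sum to zero. With independent standard normal variables $g_{j,i}$ and coordinate vectors $e_i$, put
$$\zeta_j=\sqrt{\ell_j}\sum_{i\in B_j}g_{j,i}(e_i-e_j).$$

**Lemma 13.** *For every large $j$ there is a centred random vector $\xi_j$, supported on the coordinates $B_j\cup\{j\}$ and bounded by $c\sqrt{\ell_j}$, such that*
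$$\|R_j\mathcal E_{\zeta_j}-\mathcal E_{\xi_j}\|\le cj^{-2}.$$
*Its law does not depend on $j_0$ or $J$. The sum $\eta_j$ of its coordinates satisfies $\operatorname{var}\eta_j=\sigma_{n_j}^2-\sigma_{n_{j-1}}^2+O(j^{-2})$.*

**Proof.** Consider the formal power series in $z=(z_{j-d},\dots,z_j)$ given by
$$M_j(z)=\frac{\mathbb E\exp\big(\ell_j^{-1/2}\sum_{i\in B_j\cup\{j\}}z_iY_i\big)}{\mathbb E\exp\big(\ell_j^{-1/2}\sum_{i\in B_j}z_iY_i\big)}\ \exp\Big(\frac12\sum_{i\in B_j}(z_i-z_j)^2\Big).$$
Its logarithm has no linear term. By Lemma 10, the coefficients of $\log M_j$ of each fixed order $k\ge3$ are $O(\ell_j^{1-k/2})$. Covariances of distinct blocks are $O(1)$, because $\sum_rrC_2(r)<\infty$. Up to coefficients that tend to zero, the quadratic part of $\log M_j$ is therefore
$$\frac12v_jz_j^2+\frac12\sum_{i\in B_j}(z_i-z_j)^2,\qquad v_j=\frac{\operatorname{var}Y_j}{\ell_j}\in[v,c].$$
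Thus the formal moments of $M_j$ of orders $1,\dots,d-1$ approach the set of moment vectors of a compact family of nondegenerate Gaussian laws on $\mathbb R^{d+1}$.

Each of these Gaussian moment vectors is an interior point of the convex hull of
$$\{(y^\alpha)_{1\le|\alpha|<d}:y\in\mathbb R^{d+1}\}.$$
Otherwise a separating hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. By compactness, finitely many points $y$ generate a convex hull that contains a neighbourhood of the whole family. For large $j$, some probability law on these points therefore has a moment generating function that agrees with $M_j$ below order $d$. Let $\xi_j/\sqrt{\ell_j}$ have this law.

Now substitute $z_i=\sqrt{\ell_j}\,\partial_i$. These operators have norm $O(j^{-\varepsilon})$. By Taylor's formula, (7) and (8), each of $\Phi_{B_j\cup\{j\}}$, $\Phi_{B_j}$, $\mathcal E_{\zeta_j}$ and $\mathcal E_{\xi_j}$ is within $O(j^{-\varepsilon d})$ of its moment series truncated below order $d$. The truncated series have bounded coefficients. The identity of formal series gives
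$$\Phi_{B_j\cup\{j\}}\mathcal E_{\zeta_j}=\Phi_{B_j}\mathcal E_{\xi_j}+O(j^{-2}),$$
which proves the first assertion.

Setting all $z_i$ equal shows that $\operatorname{var}\eta_j=\operatorname{var}Y_j+2\sum_{i\in B_j}\operatorname{cov}(Y_i,Y_j)$. This differs from $\sigma_{n_j}^2-\sigma_{n_{j-1}}^2$ by at most $2\ell_jn_jC_2(\ell_{j-1})=O(j^{-2})$. □

The last ingredient is a noise that smooths every coordinate without accumulating in the partial sums.

**Lemma 14.** *There is a random sequence $(\Delta_j)$ such that, for every $J$, the characteristic function of $(\Delta_1,\dots,\Delta_J)$ is supported in $\prod_{j\le J}[-\theta_j,\theta_j]$, and*
$$\Delta_1+\dots+\Delta_j=O(j^{a/2+2\varepsilon})\quad\text{a.s.}$$

**Proof.** Let $z$ have all moments finite and a characteristic function supported in $[-1,1]$. One may take a density proportional to $|\widehat\psi|^2$, with $\psi\ne0$ smooth and supported in $[-\frac12,\frac12]$.

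On the $2^s$ integers of $[2^s,2^{s+1})$ consider the Haar system. It consists of the constant $1$ and of the functions equal to $+1$ and $-1$ on the two halves of a dyadic subinterval and to $0$ elsewhere. With independent copies $z_h$ of $z$, put on this range
$$\Delta=\frac{s+1}{\theta_{2^{s+1}}}\sum_hz_h\frac h{\|h\|_1},$$
independently for different $s$.

The characteristic function vanishes at $t$ unless $|\langle t,h\rangle|/\|h\|_1\le\theta_{2^{s+1}}/(s+1)$ for every $h$. Since $\|h\|_2^2=\|h\|_1$, we have $t=\sum_h\langle t,h\rangle h/\|h\|_1$. Each coordinate of this sum has at most $s+1$ nonzero terms. Hence $|t_j|\le\theta_{2^{s+1}}\le\theta_j$ on the support.

Likewise, at most $s+1$ functions $h$ contribute to a partial sum within the range. These partial sums are thus bounded by $(s+1)^2\theta_{2^{s+1}}^{-1}\max_h|z_h|$. By the Borel–Cantelli lemma, $\max_h|z_h|=O(2^{s\varepsilon/2})$ a.s. Summing over $s$ completes the proof. □

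**Proof of Theorems 1 and 8.** Take $X$, $\Delta$ and all $\zeta_j,\xi_j$ independent. For a fixed large $j_1$ define the random sequences
$$\widetilde Y=Y+\sum_{j\ge j_1}\zeta_j,\qquad Y^*=\sum_{j\ge j_1}\xi_j .$$
Only the terms with $i\le j\le i+d$ affect coordinate $i$.

Let $j_0\ge j_1$ and $\Psi_j=\Phi_{[j_0,j]}\prod_{i=j_0+d}^j\mathcal E_{\zeta_i}$. Lemmas 11(b), 12 and 13 give $\Psi_j=\Psi_{j-1}\mathcal E_{\xi_j}+O(j^{-2})$. The $\mathcal E_{\xi_j}$ are contractions, so the errors add:
$$\Psi_J=\Phi_{[j_0,j_0+d-1]}\prod_{j=j_0+d}^J\mathcal E_{\xi_j}+O(1/j_0).$$
Apply this to a function $f\in\mathcal B$ that depends only on the coordinates in $[j_0+d,J-d]$. The first factor on the right leaves $f$ unchanged. Evaluating at $0$ and using Lemma 11(b) again, we get
$$|\mathbb Ef(\widetilde Y)-\mathbb Ef(Y^*)|\le c\|f\|_\infty/j_0 .$$

If $A$ is a Borel set that depends only on these coordinates, then $f(x)=\mathbb P(x+\Delta\in A)$ belongs to $\mathcal B$ by Lemma 14. Since $J$ is arbitrary, the laws of $\widetilde Y+\Delta$ and $Y^*+\Delta$, restricted to the coordinates $j\ge j_0+d$, are within $c/j_0$ in total variation. By (B), we can arrange that almost surely
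$$\widetilde Y_j+\Delta_j=Y_j^*+\Delta_j^*\quad\text{for all large }j,$$
where $\Delta^*$ has the law of $\Delta$. By (C), with $x_j=j^{a/2+\varepsilon}$ and $p>2/\varepsilon$, we can couple the $\eta_j$ with a Brownian motion. Regular conditional distributions allow us to glue these couplings, together with all the underlying variables, on one probability space.

The coordinates of each $\zeta_j$ sum to zero, and those of $\xi_j$ sum to $\eta_j$. Therefore, almost surely,
$$\sum_{i\le j}\widetilde Y_i=S_{n_j}+O\big(\sqrt{\ell_j\log j}\big),\qquad\sum_{i\le j}Y_i^*=\sum_{i=j_1}^j\eta_i+O\big(\sqrt{\ell_j}\big).$$
With Lemmas 13 and 14 this yields
$$S_{n_j}=W(V_j)+O(j^{a/2+2\varepsilon}),\qquad V_j=\sum_{i=j_1}^j\operatorname{var}\eta_i=\sigma_{n_j}^2+O(1).$$

For $n_{j-1}<n\le n_j$ we have $|\sigma_n^2-V_j|\le c\ell_j$. By (7) with large $p$, a union bound and the Borel–Cantelli lemma, both $S_n-S_{n_j}$ and $W(\sigma_n^2)-W(V_j)$ are almost surely $O(j^{a/2+\varepsilon})$. Since $n\asymp j^{a+1}$,
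$$S_n-W(\sigma_n^2)=O\big(n^{(a/2+2\varepsilon)/(a+1)}\big)\quad\text{a.s.}$$
Take $\varepsilon$ small and $a$ close to $\mu$, respectively close to $0$. □

### 6.2. Proofs of Theorems 2 and 4

**Proof of Theorem 2.** Consider the sequence of Section 5.1, and write $X_A=\prod_{t\in A}X_t$. In a block with signs $x_t$ and sum $y$,
$$e^{\mathrm i\omega y}-\chi=\sum_{A\ne\emptyset}(\mathrm i\sin\omega)^{|A|}(\cos\omega)^{\ell-|A|}x_A .$$
By (6), a nonempty subset $A$ of a segment has $\mathbb EX_A=0$ unless it meets all $m$ blocks. In that case $|\mathbb EX_A|\le\omega^m\le e^{-m}$. Since $m\ge4$, the signs are symmetric and pairwise independent.

After cancelling squares, a covariance in the definition of $C_k(r)$, $r\ge1$, has the form $\operatorname{cov}(X_A,X_B)$, with $B$ at distance at least $r$ to the right of $A$. At most one segment meets both sets. If none does, the covariance is zero. Otherwise let $A'$ and $B'$ be their intersections with that segment. They cannot both meet all its blocks, so $\mathbb EX_{A'}\,\mathbb EX_{B'}=0$ and
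$$|\operatorname{cov}(X_A,X_B)|\le|\mathbb EX_{A'\cup B'}|.$$
The right side vanishes unless $r\le2\ell\le4m^\mu$, and it is then at most $e^{-m}\le\exp(-(r/4)^{1/\mu})$. The case $r=0$ is trivial. Condition (2) follows from
$$\sup_{r\ge0}(r+1)^k\exp\big(-\tfrac12(r/4)^{1/\mu}\big)\le c^{k+1}(k!)^\mu .$$

Let $\Sigma_s$ be the sum of the $s$-th segment, and $\omega_s$ its frequency. By (6),
$$\mathbb Ee^{-\mathrm i\omega_s\Sigma_s}=\chi^m+\tfrac14(1-\chi^2)^m+\tfrac14\big((\cos2\omega_s)^\ell-\chi^2\big)^m\longrightarrow\tfrac14 .$$
The increment $\Sigma_s'$ of $W$ over the same time interval satisfies $\mathbb Ee^{-\mathrm i\omega_s\Sigma_s'}=(2m)^{-m}\to0$.

Apply the strong law of large numbers separately to the two sequences. The Cesàro means of $\cos(\omega_s\Sigma_s)$ tend to $\frac14$, and those of $\cos(\omega_s\Sigma_s')$ tend to $0$. In every coupling, therefore,
$$\limsup_s\omega_s|\Sigma_s-\Sigma_s'|\ge\tfrac14\quad\text{a.s.}$$
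For large $s$, both endpoints $n$ of the segment are of order $m^{1+\mu}$, and $1/\omega_s\asymp n^\beta/\sqrt{\log n}$. This proves the theorem. □

For Theorem 4 we need classical facts about the monic Hermite polynomials $H_q$, which have Gaussian second moment $q!$; see [23]. Their zeros lie in $(-2\sqrt q,2\sqrt q)$. After division by $\sqrt q$, the zeros are asymptotically distributed according to the semicircle law $\mathrm{sc}$ on $[-2,2]$. For $z=2\cosh(u/2)$ with $u>0$, it follows that
$$\frac1q\log\frac{H_q(z\sqrt q)^2}{q!}\longrightarrow1+2\int\log(z-t)\,\mathrm{sc}(dt)=1+u+e^{-u}. \tag{10}$$
Let $K_q(x)=\sum_{i\le q}H_i(x)^2/i!$. For $x\ge2\sqrt q$ the terms increase with $i$, by the three-term recurrence. Hence $q^{-1}\log K_q(z\sqrt q)$ has the same limit.

We also use the quadrature formula with one prescribed node [1, Chapters 1–2]. If $x$ exceeds the largest zero of $H_{q+1}$, there is a probability law with the Gaussian moments up to order $2q$ that gives mass $1/K_q(x)$ to $x$. Its other $q$ atoms interlace with the zeros of $H_{q+1}$, so it is supported in $[-x,x]$.

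**Proof of Theorem 4(a).** Fix $0<\gamma'<\min(\gamma,\frac12)$. Consider an interval of large length $N$, with sum $S$, and let $3\le k\le2\gamma'\log\log N$. Lemma 10 and (1) give, uniformly,
$$|\Gamma_k(S)|\le N^{1+o(1)}\sum_{r<N}(r+1)^{k-2}\rho(r).$$
The terms with $r+1\le N^{1/5}$ contribute at most $N^{(k+4)/5+o(1)}\le N^{k/2-1/10+o(1)}$. For the other terms, (3) gives $\rho(r)\le(r+1)^{-k/2-10}$, so they contribute at most $N^{k/2-2/5+o(1)}$.

By the moment–cumulant formula, all moments of $S/\sqrt N$ of order at most $2\gamma'\log\log N$ are within $N^{-1/20}$ of those of the centred Gaussian law with the same variance. In particular, $\|S\|_k\le c\sqrt{kN}$ for even $k$ in this range. Moreover, for $q=\lfloor\gamma'\log\log n\rfloor$, the coefficients of $H_q^2$ have total size $n^{o(1)}$, so
$$\mathbb EH_q(S_n/\sigma_n)^2=q!+o(1).$$

Choose $u>0$ with $\gamma'(1+u+e^{-u})>1$, and put $x=2\sqrt q\cosh(u/2)$. The function $H_q^2$ is even and increases beyond its largest zero. By Markov's inequality and (10),
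$$\mathbb P(|S_n|\ge\sigma_nx)\le(\log n)^{-\gamma'(1+u+e^{-u})+o(1)} .$$
This is summable along $n=\lfloor(1+\delta)^i\rfloor$, for any $\delta\in(0,\frac12)$. Along this sequence, the limit superior in (4) is thus at most $\sqrt{\gamma'(1+\cosh u)}$.

To pass between consecutive points, take an even $k\sim\gamma'\log\log n$ and decompose $(n,n+t]$ dyadically. The pieces shorter than $n^{1/4}$ contribute at most $2n^{1/4}\max_{s\le2n}|X_s|$, whose $L^k$ norm is $o(\sqrt n)$. Hence
$$\Big\|\max_{t\le2\delta n}|S_{n+t}-S_n|\Big\|_k\le c\sum_{2^s\le2\delta n}\Big(\frac{2\delta n}{2^s}\Big)^{1/k}\sqrt{k2^s}+o(\sqrt n)\le c\sqrt{\delta kn}$$
for large $n$, with $c$ independent of $\delta$. The maximum exceeds $e^{2/\gamma'}$ times this bound with probability at most $(\log n)^{-2+o(1)}$. The intermediate times therefore add at most $c\sqrt\delta$ to the limit superior. Letting $\delta\downarrow0$ and minimizing over $u$ gives the bound $\Lambda(\gamma')$. Finally, let $\gamma'\uparrow\min(\gamma,\frac12)$. □

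We now analyse the construction of Section 5.2. For a finitely supported vector $y$, put $y^{(j_*-1)}=y$ and $y^{(j)}=(1-\Pi_j)y^{(j-1)}$.

**Lemma 15.** *(a) The limit $X_t$ exists in every $L^p$, and*
$$\langle y,X\rangle=\sum_j\sum_{h\in\mathcal H_j}\langle y^{(j-1)},h\rangle Z_h+\langle y^{(\infty)},G\rangle. \tag{11}$$
*Given the marks, this is a combination of independent, centred, uniformly subgaussian variables of variance one. The squares of the coefficients sum to $\|y\|_2^2$.*

*(b) Condition (1) holds with $\nu=\frac12$ and with $\log(1/\rho(r))\sim q_j\log r$ for $8m_{j-1}<r\le8m_j$, as $r\to\infty$.*

*(c) For $y=N_j^{-1/2}\mathbf 1_{[1,N_j]}$ we have $\|y^{(j-1)}-y\|_2\to0$, uniformly in the marks.*

**Proof.** (a) We have $\|h_j\|_\infty\le N_j^{-1/2}$ and $\|h_j\|_1\le2N_j^{1/2}$. Thus $\|y^{(j)}\|_1\le3^j\|y\|_1$, and
$$\sum_{h\in\mathcal H_j}|\langle y^{(j-1)},h\rangle|\le\alpha_j\|y\|_1,\qquad\alpha_j=3^jN_j^{-1/2}=(9/j)^{j/2}. \tag{12}$$
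By induction, $\langle y,X^{[j]}\rangle$ is given by (11) with the levels up to $j$ and with $y^{(j)}$ in place of $y^{(\infty)}$. Pythagoras' theorem gives the sum of the squared coefficients. The assumptions on $\pi_j$ imply $\|Z_h\|_p\le c\sqrt p$ for all $p\ge1$. Since $\sum\alpha_j<\infty$, we can pass to the limit.

(b) The moment bound follows from (a). Put $X^{[j_*-1]}=G$. Taking $y=e_t$, write $X_t^{[j]}=F_t+V_t$ and $X_t^{[j-1]}=F_t+V_t'$, where
$$V_t=\sum_{h\in\mathcal H_j}\langle y^{(j-1)},h\rangle Z_h,\qquad V_t'=\sum_{h\in\mathcal H_j}\langle y^{(j-1)},h\rangle\langle h,G\rangle .$$
Given the marks, $F$ is independent of $V$ and of $V'$, because $y^{(j)}$ is orthogonal to $\mathcal H_j$. The conditional mixed moments of $V$ and $V'$ agree up to order $2q_j$. Expand a product of $k$ coordinates, and apply Hölder's inequality and (12) to the terms with more than $2q_j$ factors from $V$ or $V'$. This shows that the mixed moments of order $k$ of $X^{[j]}$ and $X^{[j-1]}$ differ by at most $(ck)^{k/2}\alpha_j^{2q_j}$.

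The variable $X_t^{[j]}$ depends only on independent inputs within distance $2\sum_{i\le j}m_i\le4m_j$ of $t$. So $X^{[j]}$ is $8m_j$-dependent. For $r\ge1$ we obtain
$$C_k(r)\le(ck)^{k/2}\sum_{j:\,8m_j\ge r}\alpha_j^{2q_j}.$$
Let $\rho(r)$ be the last sum, and put $\rho(0)=1\vee\rho(1)$. The sum is comparable to its first term. Since $\log\alpha_j^{-2}\sim j\log j\sim\log m_j\sim\log m_{j-1}$, assertion (b) follows.

(c) Every $h$ has coordinate sum zero. Hence $y^{(j-1)}$ agrees with $y$ at the points of $[1,N_j]$ farther than $\sum_{i<j}m_i=o(N_j)$ from its ends. Since $\|y^{(j-1)}\|_2\le1$, its remaining coordinates have total square $o(1)$. □

**Proof of Theorem 4(b).** Take $q_j=\lceil\gamma\log j\rceil$ and $\kappa_j=\lceil\sqrt{\log j}\rceil$. Since $1/\gamma>2$, (10) shows that for large $j$ there is $x_j>2\sqrt{q_j+1}$ with $K_{q_j}(x_j)=j$, and that
$$x_j\sim\Lambda(\gamma)\sqrt{2\log j}\sim\Lambda(\gamma)\sqrt{2\log\log N_j}.$$
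Let $\pi_j$ be the quadrature law that gives mass $1/j$ to $x_j$. By Lemma 15, the resulting sequence satisfies (1) and (3), and $\sigma_n^2=n$.

Let $A_j$ be the event that a retained mark of level $j$ lies in $[1,N_j/\kappa_j]$. There is at most one such mark, and we denote its vector by $h$. We have $\mathbb P(A_j)\ge c\kappa_j^{-2}$. The events $A_j\cap\{Z_h=x_j\}$ are independent and have probabilities at least $c/(j\log j)$. Almost surely, infinitely many of them occur.

Let $y$ be as in Lemma 15(c). On $A_j$ we have $\langle y,h\rangle=1-o(1)$, and hence $\langle y^{(j-1)},h\rangle=1-o(1)$, uniformly in the marks. By (11),
$$S_{N_j}/\sqrt{N_j}=(1-o(1))Z_h+r_j\quad\text{on }A_j,$$
where $r_j$ is conditionally subgaussian with variance parameter $o(1)$. The Borel–Cantelli lemma gives $r_j\mathbf 1_{A_j}=o(\sqrt{\log j})$ a.s. The limit superior in (4) is therefore at least $\Lambda(\gamma)$, and part (a) gives equality. □

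### 6.3. Proofs of the auxiliary results

**Proof of Proposition 5.** Fix an integer $p>q$. In Section 5.2 take $q_j=p$ and $\kappa_j=1$, and let $\pi_j$ be the Gauss quadrature law on the zeros of $H_{p+1}$. By Lemma 15, $\rho(r)=r^{-p+o(1)}$, $\s_n^2=n$ in the sense that $\operatorname{var}S_n=n$, and all moments of $S_n/\sqrt n$ are bounded.

The quadrature law has the Gaussian moments up to order $2p+1$, and it gives $H_{p+1}^2$ mean zero. Its cumulant of order $2p+2$ is therefore $-(p+1)!$. By (11), with $y$ as in Lemma 15(c),
$$\mathbb E\big(S_{N_j}/\sqrt{N_j}\big)^{2p+2}=\mathbb EG_0^{2p+2}-(p+1)!\ \mathbb E\sum_i\sum_{h\in\mathcal H_i}\langle y^{(i-1)},h\rangle^{2p+2}.$$
With probability bounded away from zero, a retained mark of level $j$ lies in $[1,N_j/2]$. Its coefficient is then at least $2^{-3/2}-o(1)$. The last expectation is thus bounded away from zero. By uniform integrability, $S_n/\sqrt n$ cannot be asymptotically normal. □

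**Proof of Proposition 6.** Let $b>\mu$ and $k\le r^{1/b}$, and fix an integer $m$. Apply (2) at order $mk$. For large $r$,
$$\rho(r)\le L_1\big(L_2m^\mu r^{\mu/b-1}\big)^{mk}\le r^{-mk(1-\mu/b)/2}.$$
Also $M^k(k!)^\nu\le r^{(1+\nu/b)k}$ for large $r$. Choosing $m$ large gives (P$_\mu$).

For the second assertion, $r^\tau/k^s\ge k^pr^{\delta}$ with $\delta=\tau-(p+s)/b>0$. For large $r$ this exceeds $B(Bk^p+Dk\log r)$, uniformly in $k$. □

**Proof of Lemma 10.** Let $t_1\le\dots\le t_k$ have largest gap $r$. Write
$$\Gamma(X_{t_1},\dots,X_{t_k})=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{i\in B}X_{t_i},$$
where $\pi$ runs over the at most $k^k$ partitions of $\{1,\dots,k\}$. Replace the variables to the right of the gap by an independent copy. The cumulant then vanishes, while each moment changes by at most $\max_{l\le k}C_l(r)$. By telescoping the products,
$$|\Gamma(X_{t_1},\dots,X_{t_k})|\le k^kk!\,b_k^k\max_{2\le l\le k}C_l(r).$$
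There are at most $Nk(r+1)^{k-2}$ ordered tuples in $I^k$ with largest gap $r$, and each has at most $k!$ rearrangements. Summing over $r$ proves the lemma. □
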